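\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsfonts,amsmath,amssymb,enumerate,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\def\rbb{\mathbb{R}}
\def\ii{\mathrm{i}}
\def\tr{\mathrm{tr}}
\def\cH{\mathcal{H}}
\def\cO{\mathcal{O}}
\def\cZ{\mathcal{Z}}
\def\cV{\mathcal{V}}
\def\fH{\mathfrak{H}}
\def\fD{\mathfrak{D}}
\def\fF{\mathfrak{F}}
\def\fK{\mathfrak{K}}
\def\EE{\mathbb{E}}

\title{\LARGE \bf A Universal Direct Coupling Coherent Quantum Observer for Confined Quantum Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which variables of a closed quantum plant can be recovered by a direct coupling observer acting through prescribed plant operators, called ports. The plant may be nonlinear or finite level. It is assumed to be confined: once $d\geq0$ continuous conserved parameters are fixed, the part containing the ports has a Hamiltonian which is bounded below and has discrete spectrum, and certain domain and Lipschitz conditions hold. A bounded variable can be recovered from every initial state, by a bounded output of some observer using all the ports, if and only if it lies in the centre of the von Neumann algebra generated by the free trajectories of the ports. Moreover, one observer Hamiltonian achieves this for all confined plants with $r$ ports and $d$ parameters, with mean square convergence and no time averaging. It is bounded below and is an arbitrarily small bounded perturbation of the Hamiltonian of a linear observer of order $2\lceil r/2\rceil+2d+6$. Only the output operators, which are nonlinear, depend on the plant. No rate of convergence is obtained.
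\end{abstract}

\section{Introduction}
A coherent quantum observer is a quantum system attached to a quantum plant so that its variables come to reproduce variables of the plant; e.g., see \cite{MJP16,GA16,PET14}. With a direct Hamiltonian coupling, the plant and observer form a closed system, and the designs of \cite{PET14,PET14B,PH16} converge only in time average. Moving averages are used in \cite{PET17} to follow an oscillating variable approximately, and a discounted error is optimized in \cite{VP18}. Our starting point is the paper \cite{PH16} of Petersen and Huntington. For a linear plant, it gives sufficient conditions under which $m$ variables can be estimated by an observer of order $m$ or $m+1$. Each of these variables must itself appear in the coupling Hamiltonian.

In a complex plant, the observer can usually be coupled to only a few operators $y_1,\ldots,y_r$, which we call ports. This raises three questions. Which variables can be recovered through the ports? Must the order grow with the number of these variables? Is time averaging unavoidable?

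We answer these questions for the \emph{confined} plants of Definition \ref{D1}. They include all finite level plants, all plants with bounded ports whose Hamiltonian is bounded below and has compact resolvent, and the plants of \cite{PH16}. Let $\cO$ be the von Neumann algebra generated by the free trajectories of the ports. Theorem \ref{T1} shows that no observer using these ports has a bounded output which recovers a variable outside the centre of $\cO$ from every initial state, even in time averaged expectation. Our main result, Theorem \ref{T2}, shows that one fixed observer recovers every bounded variable in the centre, in mean square and from every initial state. Its Hamiltonian depends only on $r$, a small coupling constant, and the number $d$ of continuous conserved parameters. In particular, a single observer of order eight serves every finite level plant with one port, however many variables are required.

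This is an existence result. The Hamiltonian is explicit, but the outputs depend on the plant model and come from a limiting argument which gives no rate. An unbounded variable $z$ is recovered through bounded functions such as $\tanh z$. We do not claim that the order is minimal. Oscillatory plants built from negative energy modes are not confined.

The centre of $\cO$ is the analogue of the observable and uncontrollable subsystem in the Kalman decomposition of a linear quantum system, whose variables are quantum non-demolition (QND) variables \cite{ZGPG18}. QND variables of finite level open systems are treated algebraically in \cite{GZP26}. Repeated measurements are known to identify those conserved sectors whose outcome statistics differ \cite{BB11,BGP24,ZZM26}, and the equivalence of quantum Markov chains with equal outputs is studied in \cite{GK15}. Those schemes consume a stream of freshly prepared probes, whereas the present observer is never prepared or reset. Closed measurement models with infinitely many degrees of freedom go back to \cite{HEP72}, and exact recording in a time averaged state is impossible with a finite level apparatus \cite{SBHL23}.

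The main step in the proof is the construction of a probe whose reduced state, in any one energy eigenvector, determines the expectations of all operators in $\cO$. This rests on a cyclicity property similar to that of Reeh and Schlieder \cite{RS61}. Related identification results use controlled experiments \cite{BY12}, or concern generic members of a family of Hamiltonians \cite{QR19,CCH25}. No genericity is assumed here. The probe is read by protective measurement, an idea from \cite{AV93,DIO14}. The use of $d+1$ pointers adapts the covering argument for almost sure embeddings \cite{BGS20}, and our clock uses the covariant time observable of \cite{HOL82}. Classical nonlinear observers with fixed dynamics and a plant dependent output map appear in \cite{AP06}.

\section{Quantum Systems}
All Hilbert spaces are separable, inner products are linear in the second argument, and tensor factors of the identity are usually omitted. A \emph{variable} is a bounded self-adjoint operator. A mode has quadratures satisfying $[q,p]=\ii$, and the \emph{order} of a system of modes is its number of quadratures. The commutant of a set of operators $\mathcal{M}$ is written $\mathcal{M}'$.

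For a uniformly bounded family of variables, strong convergence $X_t\to X$ is equivalent to
\[
\tr\big(\varrho\,(X_t-X)^2\big)\to0
\]
for every density operator $\varrho$. It therefore means mean square convergence from every initial state.

Besides standard perturbation theory \cite{KAT76}, we use the following facts.
\begin{enumerate}[(F1)]
\item If self-adjoint operators $X_t$ converge to a self-adjoint operator $X$ on a common core, then $\varphi(X_t)\to\varphi(X)$ strongly for every bounded continuous $\varphi$ \cite[Theorems VIII.20, VIII.25]{RS80}.
\item Let $\mathcal{M}_0$ be a unital $*$-algebra of bounded operators. Each variable $X\in\mathcal{M}_0''$ is the strong limit of a sequence of variables in $\mathcal{M}_0$ of norm at most $\|X\|$. This follows from Kaplansky's density theorem and the metrizability of the strong topology on bounded sets \cite{TAK79}.
\item Let $\Phi$ be a Borel map from a standard Borel space to a Euclidean space. A bounded real Borel function $a$ which is constant on the level sets of $\Phi$ has the form $f\circ\Phi$ with $f$ bounded and Borel. To see this, apply Lusin's separation theorem \cite[Theorem 14.7]{KEC95} to $\Phi(\{a<c\})$ and $\Phi(\{a\geq c\})$ for rational $c$.
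\end{enumerate}

\section{Analysis of the Quantum Plant}
A \emph{quantum plant} consists of a Hamiltonian $\cH_p$ and ports $y_1,\ldots,y_r$. These are self-adjoint operators on a Hilbert space $\fH_p$, and the intersection $\fD_p$ of their domains is assumed to be a core for each of them. The free evolution is written
\[
X^0(t)=e^{\ii\cH_pt}Xe^{-\ii\cH_pt}.
\]
Let $\cO_0$ be the $*$-algebra generated by the operators $(e^{\ii sy_j})^0(t)$ for $s,t\in\rbb$. We define the \emph{observability algebra} and its centre by
\[
\cO=\cO_0'',\qquad \cZ=\cO\cap\cO'.
\]
The free evolution maps each of $\cO$, $\cO'$ and $\cZ$ onto itself. For a finite level plant, $\cO$ is the smallest unital algebra which contains the ports and is closed under $X\mapsto\ii[\cH_p,X]$. In that case $\cZ$ can be found by linear algebra.

\begin{definition}\label{D1}
A plant is \emph{confined with $d$ parameters} if
\begin{gather*}
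\fH_p=L^2(\rbb^d,\mu;\fH_1)\otimes\fH_2,\\
\cH_p=h(\alpha)\otimes I+I\otimes\cH_2,\qquad y_j=y_j(\alpha)\otimes I,
\end{gather*}
where $\alpha\in\rbb^d$, $\mu$ is a $\sigma$-finite Borel measure, $\cH_2$ is any self-adjoint operator, and the following conditions hold.
\begin{enumerate}[(i)]
\item There is a self-adjoint $h_0\geq I$ on $\fH_1$ with compact inverse and domain $\fD$. Each $h(\alpha)$ is self-adjoint on $\fD$, and $\fD$ is a core for each of the self-adjoint operators $y_j(\alpha)$.
\item The operators $h(\alpha)h_0^{-1}$ and $y_j(\alpha)h_0^{-1/2}$ are everywhere defined, bounded, and locally Lipschitz in $\alpha$ in norm.
\item For each $\alpha$ there is a number $c(\alpha)$ such that
\begin{equation}\label{port}
\|y_j(\alpha)v\|^2\leq\langle v,(h(\alpha)+c(\alpha))v\rangle
\end{equation}
for all $j$ and all $v\in\fD$.
\end{enumerate}
\end{definition}

Condition (\ref{port}) makes $h(\alpha)$ bounded below. It also fixes a scale for the ports, which has no effect on $\cO$. The case $d=0$ includes every plant with bounded ports whose Hamiltonian is bounded below and has compact resolvent. It also includes linear plants with a positive definite Hamiltonian matrix and suitably scaled quadrature ports. The plants of \cite{PH16}, with the $m$ commuting quadratures $z_p$ as ports, are obtained by taking $d=m$, $\fH_1=\mathbb{C}$, $h=0$ and $y_j(\alpha)=\alpha_j$.

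For the rest of this section the plant is confined. A bounded operator of the form $X(\alpha)\otimes I$ is called \emph{decomposable}. All elements of $\cO$ are decomposable.

Suppose that $z$ is a decomposable variable and the operators $z^0(t)$ commute with one another. For almost every $\alpha$, the operators $z_t=e^{\ii th(\alpha)}z(\alpha)e^{-\ii th(\alpha)}$ commute for rational $t$, and hence for all $t$. Let $Q_E$ be the spectral projection of $h(\alpha)$ for the point $E$. The strong limit
\[
Z_\omega=\lim_{T\to\infty}\frac1T\int_0^Te^{\ii\omega t}z_t\,dt=\sum_EQ_{E-\omega}z(\alpha)Q_E
\]
belongs to a commutative von Neumann algebra and so is normal. If $\omega>0$, then $Z_\omega^kQ_E=0$ for large $k$, because $h(\alpha)$ is bounded below. Normality gives $Z_\omega Q_E=0$. Taking adjoints deals with $\omega<0$, and so $z^0(t)=z$.

Next suppose that $X$ and $Y$ are decomposable and $[X^0(t),Y]\to0$ strongly as $t\to\infty$. For $\xi\in L^2(\rbb^d,\mu;\fH_1)$, put
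\[
\varphi_\alpha(t)=\big\|[X^0(t),Y](\alpha)\,\xi(\alpha)\big\|^2.
\]
The group $e^{\ii th(\alpha)}$ has compact strong closure, so each $\varphi_\alpha$ is almost periodic. Since $\int\varphi_\alpha(t)\,d\mu\to0$, dominated convergence shows that almost every $\varphi_\alpha$ has mean zero. A non-negative almost periodic function with mean zero vanishes identically. These arguments give the following lemma, whose statement about $\cZ$ is a case of a theorem of Borchers \cite{BOR66} applied for each $\alpha$.

\begin{lemma}\label{L1}
Let the plant be confined, and let $X$, $Y$ and the variable $z$ be decomposable.
\begin{enumerate}[(a)]
\item If the operators $z^0(t)$ commute, then $z^0(t)=z$. In particular, every element of $\cZ$ is constant.
\item If $[X^0(t),Y]\to0$ strongly as $t\to\infty$, then $[X^0(t),Y]=0$ for all $t$.
\end{enumerate}
\end{lemma}

\section{Direct Coupling Coherent Quantum Observers}\label{sec:obs}
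A \emph{direct coupling observer} is given by symmetric operators $\cH_o,f_1,\ldots,f_r$ on a dense subspace $\fD_o$ of a Hilbert space $\fH_o$, such that
\begin{equation}\label{Ha}
\cH_a=\cH_p+\sum_{j=1}^ry_j\otimes f_j+\cH_o
\end{equation}
is essentially self-adjoint on the algebraic tensor product $\fD_p\odot\fD_o$. We require $I,f_1,\ldots,f_r$ to be linearly independent. Thus every listed port is used, and the coupling cannot simply redefine $\cH_p$. The coupled evolution is written $X(t)=e^{\ii\cH_at}Xe^{-\ii\cH_at}$. An \emph{output} is any variable $z_o$ on $\fH_o$.

\begin{definition}\label{D2}
An output $z_o$ \emph{estimates} a plant variable $z$ \emph{on average} if
\begin{equation}\label{avg}
\frac1T\int_0^Tz_o(t)\,dt\to z\quad\mbox{weakly as }T\to\infty.
\end{equation}
It \emph{converges} to a variable $X$ if $z_o(t)\to X$ strongly as $t\to\infty$.
\end{definition}

We now derive restrictions which hold for every observer. First let $b=\int\phi(s)b_1^0(s)\,ds$, where $b_1\in\cO'$ and $\phi\in C_c^\infty(\rbb)$. Then $b^0(t)$ is norm differentiable, preserves the domain of $\cH_p$, and commutes with each $y_j$. Hence it preserves $\fD_p\odot\fD_o$, and
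\[
\ii[\cH_a,b^0(t)]=\frac{d}{dt}b^0(t)
\]
on this core. By closure, the same holds on the domain of $\cH_a$. Therefore $e^{-\ii\cH_at}b^0(t)e^{\ii\cH_at}$ is constant. Letting $\phi$ approach a delta function gives
\begin{equation}\label{undist}
b(t)=b^0(t)\quad\mbox{for all }b\in\cO'.
\end{equation}
Since $z_o(t)$ commutes with $b(t)$, it follows that
\begin{equation}\label{comm}
[z_o(t),b]=0\quad\mbox{for all }b\in\cO'\mbox{ and all }t.
\end{equation}

For a plant variable $z$ and $v,v'\in\fD_p$, put $y_0=\cH_p$ and
\[
c_j=\langle y_jv',zv\rangle-\langle zv',y_jv\rangle,\qquad 0\leq j\leq r.
\]
For $\phi,\phi'\in\fD_o$, we have
\begin{multline}\label{deriv}
\frac{d}{dt}\langle v'\otimes\phi',z(t)\,v\otimes\phi\rangle\Big|_{t=0}\\
=\ii c_0\langle\phi',\phi\rangle+\ii\sum_{j=1}^rc_j\langle\phi',f_j\phi\rangle .
\end{multline}
If $c_j$ vanishes for all $v,v'$, then $z$ commutes with $e^{\ii sy_j}$, because $\fD_p$ is a core for $y_j$.

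Suppose that (\ref{avg}) holds. By (\ref{comm}), $z\in\cO''=\cO$. A limit of time averages is invariant, so $z(t)=z$ and (\ref{deriv}) vanishes. Linear independence gives $c_0=\cdots=c_r=0$. Thus $z\in\cO'$, and so $z\in\cZ$.

One might instead try to follow a moving variable. Suppose that the plant is confined, $z$ is decomposable, and $z_o(t)-z^0(t)\to0$ strongly. Put $\Gamma_s=e^{\ii\cH_ps}e^{-\ii\cH_as}$, so that
\begin{equation}\label{gamma}
\Gamma_s^*z^0(t)\Gamma_s=e^{\ii\cH_as}z^0(t-s)e^{-\ii\cH_as}.
\end{equation}
For fixed $s$, the right side minus $z_o(t)$ tends strongly to zero. Hence $[z^0(t),\Gamma_s]\to0$ strongly. By (\ref{undist}), $\Gamma_s$ commutes with $\cO'$. Its matrix elements between observer vectors therefore belong to $\cO$. Applying Lemma \ref{L1}(b) to these elements gives $[z^0(t),\Gamma_s]=0$ for all $s,t$.

By (\ref{gamma}), the coupled and free evolutions of each $z^0(\tau)$ now agree. Applying (\ref{deriv}) to $z^0(\tau)$ gives $c_1=\cdots=c_r=0$, and so $z\in\cO'$. Then (\ref{comm}) implies $[z^0(t),z]\to0$ strongly. Lemma \ref{L1} gives $z^0(t)=z$, so (\ref{avg}) holds. We have established the following theorem.

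\begin{theorem}\label{T1}
For any plant and any direct coupling observer, a variable which is estimated on average by an output belongs to $\cZ$. If the plant is confined, a decomposable variable $z$ for which $z_o(t)-z^0(t)\to0$ strongly also belongs to $\cZ$, and is therefore constant.
\end{theorem}

A converse needs some assumption on the plant. Consider a particle with spin, with $\cH_p=p$ and $y=\sigma^z1_{[-1,0]}(q)$. Here $\cO$ is commutative and contains $\sigma^z$. Let $b=\sigma^x\varphi(q)$ with $0\neq\varphi\in C_c^\infty(0,\infty)$. Then $b^0(t)$ commutes with $y$ for $t\leq0$, and the calculation leading to (\ref{undist}) shows that $b$ commutes with $z_o(t)$ for $t\geq0$. So no observer estimates $\sigma^z$: the particle may already have passed the port.

\section{Constructing a Universal Direct Coupling Coherent Quantum Observer}

\subsection{The observer Hamiltonian}
Fix $r\geq1$, $d\geq0$ and $0<\epsilon\leq1/r$, and put
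\[
n=2\lceil r/2\rceil,\qquad\nu=d+1.
\]
The observer has four parts.

The \emph{front end} has $n/2$ modes, with Hilbert space $\fF$, quadratures $x_1,\ldots,x_n$ and Hamiltonian $L=\frac12\sum_jx_j^2$. It is the only part coupled to the plant. As in \cite{PH16}, the coupling is bilinear and each mode serves two ports:
\begin{equation}\label{coupling}
f_j=\epsilon x_j,\qquad 1\leq j\leq r.
\end{equation}
We write $w_j=\epsilon\tanh x_j$ for $1\leq j\leq n$.

The \emph{probe} is one mode, with Hilbert space $\fK$, number operator $N$ and number states $|k\rangle$. For $a\geq0$ and $1\leq j\leq n$, define the disjoint arithmetic progressions
\[
C_{a,j}=\{2^{na+j}(2l+1):l=0,1,\ldots\}
\]
and the operators
\[
F_j=\sum_{a\geq0}\sum_{k\in C_{a,j}}2^{-k}\big(|k\rangle\langle a|+|a\rangle\langle k|\big).
\]
Also let $B_1,B_2,\ldots$ be an enumeration of the operators
\[
2^{-k^2-l^2-3}\big(e^{\ii\pi/4}|k\rangle\langle l|+e^{-\ii\pi/4}|l\rangle\langle k|\big),\quad k,l\geq0.
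\]
The expectations of the $B_m$ determine a density operator on $\fK$. We have $\sum_j\|F_j\|\leq1$ and
\begin{equation}\label{Bbound}
\sum_m\|B_m\|\leq1,\qquad\sum_m\big\|B_m|k\rangle\big\|\leq2^{-k^2}.
\end{equation}

The \emph{pointers} are $\nu$ modes with quadratures $q_i,p_i$, $1\leq i\leq\nu$. Using the Rademacher functions $\rho_k(s)=(-1)^{\lfloor2^ks\rfloor}$, define
\[
g_m(s)=\sum_{l\geq1}2^{-l}\rho_{2^m3^l}(s),\qquad G(s)=\sum_mg_m(s)B_m,
\]
\[
K(u)=\epsilon\sum_{i=1}^\nu\int_0^{u_i}G(s)\,ds,\qquad u\in\rbb^\nu.
\]
Each $g_m$ is bounded by one and has period one and mean zero. By (\ref{Bbound}), $K$ is Lipschitz and
\begin{equation}\label{Kbound}
\|K(u)\|\leq\epsilon\nu,\qquad\big\|K(u)|k\rangle\big\|\leq\epsilon\nu2^{-k^2}.
\end{equation}
Also, $\partial_iK(u)=\epsilon G(u_i)$ whenever $u_i$ is not a dyadic rational.

The \emph{clock} is an uncoupled free particle with momentum $p_0$. With $p=(p_1,\ldots,p_\nu)$, the observer Hamiltonian is
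\begin{equation}\label{Ho}
\cH_o=L+N+\tfrac12p_0^2+\sum_{j=1}^nw_j\otimes F_j+K(p).
\end{equation}
It is bounded below, and the order is $n_o=n+2d+6$. The first three terms are quadratic. The remaining part has norm at most $\epsilon(\nu+1)$, and its commutator with each quadrature has norm $O(\epsilon)$. Thus the observer's equations of motion differ from those of a linear observer of order $n_o$ by bounded terms of size $O(\epsilon)$.

Now attach any confined plant with $r$ ports and $d$ parameters. Writing $h'=h(\alpha)+c(\alpha)$, condition (\ref{port}) gives
\[
\|(y_j(\alpha)\otimes x_j)\psi\|^2\leq2\langle\psi,(h'\otimes L)\psi\rangle\leq\tfrac12\|(h'+L)\psi\|^2
\]
on the algebraic tensor product of the domains of $h'$ and $L$. Since $\epsilon r\leq1$, the Kato--Rellich theorem applies to
\begin{align*}
\hat h(\alpha)&=h(\alpha)+L+\epsilon\sum_{j=1}^ry_j(\alpha)\otimes x_j,\\
M(\alpha,u)&=\hat h(\alpha)+N+\sum_{j=1}^nw_j\otimes F_j+K(u).
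\end{align*}
These operators are self-adjoint on the domains of $h_0+L$ and $h_0+L+N$ respectively. They are bounded below and have compact resolvents. By Definition \ref{D1}(ii), $M(\alpha,u)$ is locally Lipschitz as an operator from its fixed domain, so its resolvent is locally Lipschitz in norm.

Represent $p$ as multiplication by $u$. Then
\begin{equation}\label{fibre}
\cH_a=\int^\oplus M(\alpha,u)\,d\mu(\alpha)\,du+\cH_2+\tfrac12p_0^2.
\end{equation}
Take $\fD_o$ to be the algebraic tensor product of $L^2(\rbb^\nu)$ and the domains of $L$, $N$ and $p_0^2$. For $\alpha$ in a compact set, the graph norms of the $M(\alpha,u)$ are uniformly equivalent. Hence $\fD_p\odot\fD_o$ is a core for (\ref{fibre}), and we have an observer in the sense of Section \ref{sec:obs}.

\subsection{Information contained in the probe}
We first consider the probe attached to an arbitrary system. Let $\hat h$ be self-adjoint and bounded below, and let $W_1,\ldots,W_n$ be variables on the same space. Suppose that $\Psi=\sum_k\Psi_k\otimes|k\rangle$ satisfies
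\begin{equation}\label{eig}
\Big(\hat h+N+\sum_jW_j\otimes F_j+K(u)\Big)\Psi=0.
\end{equation}
Let $S$ be the closed span of the vectors $\Psi_k$. We will show that $S$ reduces $\hat h$ and each $W_j$.

Fix $a$ and $j$, and take the component of (\ref{eig}) at a level $k\in C_{a,j}$. The operators $F_1,\ldots,F_n$ connect $k$ to $a$, and otherwise only to levels $l\geq2^{2k+1}$. The latter connections have total weight at most $2^{-k^2}$. Together with (\ref{Kbound}), this gives
\[
(\hat h+k)\Psi_k+2^{-k}W_j\Psi_a=O(2^{-k^2}).
\]
Choose $k_0\in C_{a,j}$ with $\hat h+k_0\geq I$, and let $v\perp S$. For $k\in C_{a,j}$ with $k\geq k_0$, it follows that
\begin{equation}\label{small}
\langle v,(\hat h+k)^{-1}W_j\Psi_a\rangle=O(2^{k-k^2}).
\end{equation}
Write $k=k_0+\lambda l$, where $\lambda$ is the step of $C_{a,j}$. The left side of (\ref{small}) equals
\[
\int_0^\infty e^{-\lambda lt}\gamma(t)\,dt,\qquad\gamma(t)=\langle v,e^{-t(\hat h+k_0)}W_j\Psi_a\rangle.
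\]
These numbers are the moments $s_l$ of a finite complex measure $\sigma$ on $(0,1]$, namely the image of $\gamma(t)\,dt$ under $t\mapsto e^{-\lambda t}$. By (\ref{small}), $|s_l|^{1/l}\to0$. The Cauchy transform $\sum_ls_l\zeta^{-l-1}$ of $\sigma$ therefore extends analytically to all $\zeta\neq0$. Stieltjes inversion gives $\sigma=0$, and hence $\gamma\equiv0$.

Consequently $S$ contains the closed span $S_0$ of all vectors $e^{-t\hat h}W_j\Psi_a$ with $t\geq0$, $a\geq0$ and $1\leq j\leq n$. Taking $t=0$ shows that $W_jS\subset S$.

The space $S_0$ reduces $\hat h$, and the coupling term of (\ref{eig}) lies in $S_0\otimes\fK$. So the projection $\tilde\Psi$ of $\Psi$ onto $S_0^\perp\otimes\fK$ satisfies $(\hat h+N+K(u))\tilde\Psi=0$. Equivalently,
\[
(e^{\ii t\hat h}\otimes I)\tilde\Psi=(I\otimes e^{-\ii t(N+K(u))})\tilde\Psi.
\]
Hence the closed span $\tilde S$ of the components of $\tilde\Psi$ is invariant under $e^{\ii t\hat h}$. Since $S=S_0\oplus\tilde S$, we obtain the following lemma.

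\begin{lemma}\label{L2}
For every solution of (\ref{eig}), the closed span of the $\Psi_k$ reduces $\hat h,W_1,\ldots,W_n$.
\end{lemma}

We return to the plant. Let $\Psi$ and $\Psi'$ be unit eigenvectors of $M(\alpha,u)$ and $M(\alpha',u)$, with eigenvalues $E$ and $E'$, and suppose that
\begin{equation}\label{same}
\langle\Psi,B_m\Psi\rangle=\langle\Psi',B_m\Psi'\rangle\quad\mbox{for all }m.
\end{equation}
Then $\langle\Psi_k,\Psi_l\rangle=\langle\Psi'_k,\Psi'_l\rangle$ for all $k,l$. So there is a partial isometry $U$ on $\fH_1\otimes\fF$ with $U\Psi_k=\Psi_k'$, whose initial space is the closed span $S$ of the $\Psi_k$.

Apply Lemma \ref{L2} to $\Psi\oplus\Psi'$, with
\[
\hat h=(\hat h(\alpha)-E)\oplus(\hat h(\alpha')-E'),\qquad W_j=w_j\oplus w_j.
\]
The reducing subspace obtained is the graph of $U|_S$. The lemma applied to $\Psi$ alone shows that $\ker U=S^\perp$ reduces $\hat h(\alpha)$ and the $w_j$. Therefore
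\[
Uw_j=w_jU,\qquad Ue^{\ii t(\hat h(\alpha)-E)}=e^{\ii t(\hat h(\alpha')-E')}U.
\]
The $w_j$ act irreducibly on $\fF$, so the first relation gives $U=U_0\otimes I$. The second shows that $U$ preserves the domain of $h_0+L$, so that $U_0\fD\subset\fD$.

Differentiate the second relation on $v\otimes\phi$, where $v\in\fD$ and $\phi$ has one photon in each front end mode. The terms containing $L$ cancel, and $\phi,x_1\phi,\ldots,x_r\phi$ are linearly independent. Hence
\begin{align*}
U_0(h(\alpha)-E)v&=(h(\alpha')-E')U_0v,\\
U_0y_j(\alpha)v&=y_j(\alpha')U_0v.
\end{align*}
As $\fD$ is a core, $U_0$ intertwines the corresponding unitary groups.

Let $A\in\cO_0$. A fixed expression for $A$ in terms of the generators defines $A(\alpha)$ for every $\alpha$, and this function is strongly continuous by (F1). The constants $E$ and $E'$ cancel in each generator, so $U_0A(\alpha)=A(\alpha')U_0$. Using $U\Psi=\Psi'$ and $U^*U\Psi=\Psi$, we arrive at the next lemma.

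\begin{lemma}\label{L3}
If unit eigenvectors $\Psi$ of $M(\alpha,u)$ and $\Psi'$ of $M(\alpha',u)$ satisfy (\ref{same}), then for every $A\in\cO_0$,
\[
\langle\Psi,A(\alpha)\Psi\rangle=\langle\Psi',A(\alpha')\Psi'\rangle.
\]
\end{lemma}

\subsection{Information contained in the pointers}
Condition (\ref{same}) involves infinitely many numbers. We will show that $\nu$ combinations of them suffice. For a real sequence $\Delta\in\ell^1$, write $g(s)\cdot\Delta=\sum_mg_m(s)\Delta_m$.

Let $\Lambda\subset\rbb^d$ and $Q\subset\rbb^\nu$ be closed dyadic cubes, and let $\Delta:\Lambda\times Q\to\ell^1$ be Lipschitz. Fix $m$ and $\eta>0$. Call $(\alpha,u)$ \emph{bad} if $|\Delta_m(\alpha,u)|\geq\eta$ and
\begin{equation}\label{null}
g(u_i)\cdot\Delta(\alpha,u)=0,\qquad i=1,\ldots,\nu.
\end{equation}
Divide $\Lambda\times Q$ into $O(\delta^{-d-\nu})$ dyadic cells $\Lambda_1\times Q_1$ of side $\delta=2^{-k}$. In each cell containing a bad point, let $\Delta^*$ be the value of $\Delta$ at one such point. Every bad point of that cell then satisfies
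\begin{equation}\label{slab}
|g(u_i)\cdot\Delta^*|\leq C\delta,\qquad i=1,\ldots,\nu,
\end{equation}
where $C$ does not depend on $k$ or on the cell.

Choose $u$ uniformly in $Q_1$. The signs $\rho_l(u_i)$ with $l>k$ are independent and fair, and those with $l\leq k$ are almost surely constant. The indices $2^m3^l$ are distinct for distinct pairs $(m,l)$, and for our $m$ at most $\log_2k$ of them are at most $k$. Condition on all signs which do not enter $g_m$. Then the $g_m(u_i)$ are independent and uniform on intervals of length at least $2/k$. Since $|\Delta_m^*|\geq\eta$, the probability of (\ref{slab}) is at most $(C\delta k/\eta)^\nu$.

Summing over the cells, the set of $u$ occurring in bad points has outer measure
\[
O\big(\delta^{-d-\nu}\,\delta^\nu\,(\delta k)^\nu\big)=O(k^\nu2^{-k}),
\]
because $\nu=d+1$. Letting $k\to\infty$, and taking a union over $m$ and rational $\eta$, proves the following lemma.

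\begin{lemma}\label{L4}
Let $\Delta:\Lambda\times Q\to\ell^1$ be Lipschitz. For almost every $u\in Q$, every $\alpha\in\Lambda$ satisfying (\ref{null}) has $\Delta(\alpha,u)=0$.
\end{lemma}

For a non-zero finite rank projection $P$ on $\fH_1\otimes\fF\otimes\fK$, define $\beta(P)\in\ell^1$ and $\theta(u,P)\in\rbb^\nu$ by
\[
\beta_m(P)=\frac{\tr(PB_m)}{\tr P},\qquad\theta_i(u,P)=g(u_i)\cdot\beta(P).
\]
A \emph{chart} $\chi$ consists of closed dyadic cubes $\Lambda$, $Q$ and a bounded interval with rational endpoints. For every $(\alpha,u)\in\Lambda\times Q$, the spectrum of $M(\alpha,u)$ is required to meet the interval and avoid its endpoints. Let $P_\chi(\alpha,u)$ be the spectral projection for this interval. By the Riesz integral formula, $P_\chi$ is Lipschitz and has constant finite rank. Hence $\beta(P_\chi)$ is Lipschitz into $\ell^1$, by (\ref{Bbound}). There are countably many charts, and every eigenprojection of every $M(\alpha,u)$ occurs in charts with arbitrarily small cubes.

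Let $\Omega$ be the set of $(\alpha,u)$ with the following two properties.
\begin{enumerate}[(P1)]
\item Every eigenprojection $P$ of $M(\alpha,u)$ satisfies $PB_mP=\beta_m(P)P$ for all $m$.
\item Suppose that $P=P_\chi(\alpha,u)$ and $P'=P_{\chi'}(\alpha',u)$ for some $\alpha'$ and some charts $\chi,\chi'$ with the same cube $Q$. If $\theta(u,P)=\theta(u,P')$, then $\beta(P)=\beta(P')$.
\end{enumerate}
We claim that, for each fixed $\alpha$, both properties hold for almost every $u$. For (P2), apply Lemma \ref{L4}, for each pair of charts, to the function
\[
(\alpha',u)\mapsto\beta(P_\chi(\alpha,u))-\beta(P_{\chi'}(\alpha',u)).
\]

For (P1), the min-max principle shows that the eigenvalues of $M(\alpha,u)$, ordered with multiplicity, are Lipschitz in $u$. At almost every $u$, they are all differentiable and no $u_i$ is a dyadic rational. At such a point, let $P$ be the eigenprojection for an eigenvalue $E$, and let $G_P$ be the compression of $G(u_i)$ to its range. When $u_i$ changes by $s$, the lowest eigenvalue arising from $E$ is
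\[
E+\epsilon\lambda_{\min}(sG_P)+o(s).
\]
Its differentiability forces $\lambda_{\min}(G_P)=\lambda_{\max}(G_P)$, so $G_P$ is a scalar. Now, for a chart $\chi$ and a vector $\xi$ from a countable dense set, put
\[
\Delta_m(u)=\langle\xi,P_\chi(B_m-\beta_m(P_\chi))P_\chi\xi\rangle.
\]
This function is Lipschitz into $\ell^1$. It satisfies (\ref{null}) at almost every $u$ at which $P_\chi$ is an eigenprojection. Lemma \ref{L4} shows that it vanishes at almost every such $u$, which proves (P1).

Let $P_k(\alpha,u)$ be the eigenprojection for the $k$th distinct eigenvalue of $M(\alpha,u)$. It is a Borel function, because the resolvent is norm continuous. So (P1) is a Borel condition. For given charts, (P2) fails exactly when the minimum over $\alpha'$ of
\[
|\theta(u,P)-\theta(u,P')|+\max\{0,\eta-\|\beta(P)-\beta(P')\|_1\}
\]
is zero for some rational $\eta>0$. This expression is continuous in $\alpha'$ on a compact cube, so its minimum is Borel in $(\alpha,u)$. Thus $\Omega$ is Borel, and by Fubini's theorem its complement has measure zero.

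On $\Omega\times\mathbb{N}$, define
\[
\Phi(\alpha,u,k)=\big(u,\theta(u,P_k(\alpha,u))\big).
\]
Take two points, possibly equal, with the same value of $\Phi$. By (P1) and (P2), any unit vectors in the two corresponding eigenspaces satisfy (\ref{same}). Lemma \ref{L3} then shows that, for $A\in\cO_0$, the compression $P_kA(\alpha)P_k$ is a scalar multiple of $P_k$, and that the scalar depends only on $\Phi$. Applying (F3) to its real and imaginary parts gives a bounded Borel function $f_A$ such that
\begin{equation}\label{factor}
P_kA(\alpha)P_k=f_A\big(u,\theta(u,P_k)\big)P_k\quad\mbox{on }\Omega.
\end{equation}

Let $\mathbf{P}_k$ be the direct integral of the $P_k(\alpha,u)$, and define the $\sigma$-weakly continuous map
\[
\EE(X)=\sum_k\mathbf{P}_kX\mathbf{P}_k.
\]
If $X$ is a bounded direct integral of operators on $\fH_1\otimes\fF\otimes\fK$, then
\begin{equation}\label{ergodic}
\frac1T\int_0^TX(t)\,dt\to\EE(X)\quad\mbox{strongly}.
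\end{equation}
Indeed, this holds on each eigenvector of $M(\alpha,u)$ by the mean ergodic theorem, and extends by density and dominated convergence.

Put $V_i=\EE(G(p_i))$. By (P1), $V_i$ acts on the range of $P_k$ as the number $\theta_i(u,P_k)$. So $p_1,\ldots,p_\nu,V_1,\ldots,V_\nu$ are commuting constants of the motion. Let $\cV$ be the von Neumann algebra of their bounded Borel functions. Equation (\ref{factor}) says that $\EE(A)=f_A(p,V)$ for $A\in\cO_0$. By continuity of $\EE$,
\begin{equation}\label{inclusion}
\EE(\cO)\subset\cV.
\end{equation}

\subsection{The observer output}
It remains to find, for each variable $X\in\cV$, an output converging to $X$. We first allow the output to depend on time. That is, we construct a piecewise strongly continuous family $Y_s$ of pointer variables such that
\begin{equation}\label{read}
\|Y_s\|\leq\|X\|,\qquad Y_t(t)\to X\mbox{ strongly as }t\to\infty.
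\end{equation}

We have $q_i=\ii\,\partial/\partial u_i$. Also, $e^{-\ii M(\alpha,u)t}$ is Lipschitz in $u$, uniformly in $\alpha$. So the evolution preserves the domain of $q_i$, and Duhamel's formula gives
\[
q_i(t)=q_i+\epsilon\int_0^t\big(G(p_i)\big)(s)\,ds.
\]
By (\ref{ergodic}), $q_i(t)/(\epsilon t)\to V_i$ on this domain. By (F1), for $\lambda,\lambda'\in\rbb^\nu$,
\[
e^{\ii\lambda\cdot p}e^{\ii\lambda'\cdot q(t)/(\epsilon t)}\to e^{\ii\lambda\cdot p}e^{\ii\lambda'\cdot V}
\]
strongly. The adjoints also converge, since the operators are unitary.

If $X$ is a self-adjoint trigonometric polynomial in $(p,V)$, take the self-adjoint part of the corresponding combination of the operators $e^{\ii\lambda\cdot p}e^{\ii\lambda'\cdot q/(\epsilon s)}$, for $s\geq1$. Apply to it the continuous function which truncates $\rbb$ to $[-\|X\|,\|X\|]$. By (F1), the resulting family satisfies (\ref{read}).

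For a general variable $X\in\cV$, (F2) gives such polynomials $X_k\to X$ with $\|X_k\|\leq\|X\|$. Let $Y^k_s$ be their families, and fix a metric for the strong topology on the ball of radius $\|X\|$. Choose $t_k\uparrow\infty$ so that $Y^k_t(t)$ is within $1/k$ of $X_k$ for all $t\geq t_k$. Set $Y_s=Y_s^k$ for $t_k\leq s<t_{k+1}$, and $Y_s=0$ for $s<t_1$. Then (\ref{read}) holds.

The clock removes the explicit time dependence. Its Hamiltonian is unitarily equivalent to multiplication by the coordinate on $L^2([0,\infty);\mathbb{C}^2)$. Extension by zero, followed by the inverse Fourier transform, gives an isometry $J$ from the clock space into $L^2(\rbb;\mathbb{C}^2)$ with
\[
(Je^{-\ii p_0^2t/2}\phi)(s)=(J\phi)(s-t).
\]
Define the time independent output
\begin{equation}\label{output}
z_o=J^*\Big(\int^\oplus Y_s\,ds\Big)J.
\end{equation}
Let $U_t$ be the unitary evolution of the augmented system without the clock. Then
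\[
z_o(t)=J^*\Big(\int^\oplus U_t^*Y_{s+t}U_t\,ds\Big)J.
\]
For each $s$, (\ref{read}) and the invariance of $X$ give the strong limit
\[
U_t^*Y_{s+t}U_t=U_s\big(U_{s+t}^*Y_{s+t}U_{s+t}\big)U_s^*\to U_sXU_s^*=X.
\]
By dominated convergence, $z_o$ converges to $X$.

Finitely many variables $X_k\in\cV$ can be given commuting outputs. Enumerate their spectral projections for rational half lines as $\Pi_1,\Pi_2,\ldots$, and put $X=\sum_l3^{-l}\Pi_l$. Each $\Pi_l$ is a continuous function of $X$, and each $X_k$ is a norm limit of linear combinations of the $\Pi_l$. Hence $X_k=\varphi_k(X)$ with $\varphi_k:\rbb\to\rbb$ continuous. If $z_o$ converges to $X$, then $\varphi_k(z_o)$ converges to $X_k$ by (F1).

By (\ref{ergodic}) and (\ref{inclusion}), all of this applies to the time averages of variables in $\cO$. Finally, if $z\in\cZ$, then $z(t)=z^0(t)=z$ by (\ref{undist}) and Lemma \ref{L1}(a). So $z$ equals its own time average. Together with Theorem \ref{T1}, this proves our main result.

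\begin{theorem}\label{T2}
Let $r\geq1$, $d\geq0$ and $0<\epsilon\leq1/r$. Attach the observer (\ref{coupling}), (\ref{Ho}), of order $2\lceil r/2\rceil+2d+6$, to any confined plant with $r$ ports and $d$ parameters.

(a) For a plant variable $z$, the following are equivalent:
\begin{enumerate}[(i)]
\item some direct coupling observer has an output which estimates $z$ on average;
\item $z$ belongs to the centre $\cZ$ of the observability algebra;
\item the observer (\ref{coupling}), (\ref{Ho}) has an output which converges to $z$ in mean square from every initial state.
\end{enumerate}
In this case $z(t)=z^0(t)=z$ for all $t$.

(b) For any finite set of variables $z_k\in\cO$, the strong limits
\[
\bar z_k=\lim_{T\to\infty}\frac1T\int_0^Tz_k(t)\,dt
\]
exist, and this observer has mutually commuting outputs which converge to them. If $z_k\in\cZ$, then $\bar z_k=z_k$.
\end{theorem}

By part (b), the time averaged condition of \cite[Definition 1]{PH16}, which compares the output with the \emph{coupled} plant trajectory, can be met for every variable in $\cO$.

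Part (b) is also useful when $\cZ$ contains only scalars. Let $d=0$ and $\fH_2=\mathbb{C}$, and suppose that no two eigenvalues of $\cH_p$ differ by a non-zero integer. This holds for all but countably many choices of time unit. A bounded real function $z$ of $\cH_p$ can then be written as $\varphi(M_0)$, where $M_0=h+L+N$ and $\varphi$ is bounded and continuous. For fixed $u$, write $M=M(\alpha,u)$. In this fibre,
\[
z(t)-z=e^{\ii Mt}(z-\varphi(M))e^{-\ii Mt}+(\varphi(M)-z).
\]
By (F1), $\varphi(M)\to z$ strongly as $\epsilon\to0$. If $\psi$ is in the domain of $M_0$, the vectors $e^{-\ii Mt}\psi$ are bounded in the graph norm of $M_0$, uniformly in $t$ and $\epsilon$. They therefore lie in a compact set, on which the convergence is uniform. Density and dominated convergence give $\sup_t\|(z(t)-z)\psi\|\to0$ for every state $\psi$ of the augmented system. Combining this with part (b) yields the following corollary.

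\begin{corollary}\label{C1}
Consider a confined plant with $d=0$ and $\fH_2=\mathbb{C}$, no two of whose energies differ by a non-zero integer. Let $z\in\cO$ be a bounded real function of $\cH_p$. There are outputs $z_o$, depending on $\epsilon$, such that for every initial state $\psi$, both
\[
\sup_t\|(z(t)-z)\psi\|\quad\mbox{and}\quad\lim_{t\to\infty}\|(z_o(t)-z)\psi\|
\]
tend to zero as $\epsilon\to0$.
\end{corollary}

\section{Illustrative Example}
We consider a chain of $m$ spins with Pauli operators $\sigma^x_k,\sigma^y_k,\sigma^z_k$. Each spin is coupled to a memory qubit whose Pauli $z$ operator is $\tau_k$. Only one end of the chain is accessible:
\[
\cH_p=\sum_{k=1}^{m-1}\sigma^x_k\sigma^x_{k+1}+\sum_{k=1}^m(2+\tau_k)\sigma^z_k,\qquad y=\sigma^x_1.
\]
This plant is confined with $r=1$ and $d=0$. Writing $\sigma^x_0=\sigma^x_{m+1}=0$, we have
\begin{align*}
\ii[\cH_p,\sigma^x_k]&=-2(2+\tau_k)\sigma^y_k,\\
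\ii[\cH_p,\sigma^z_k]&=2\sigma^y_k(\sigma^x_{k-1}+\sigma^x_{k+1}).
\end{align*}
Suppose that $\sigma^x_{k-1},\sigma^x_k\in\cO$, which is true for $k=1$. The square of the first expression is $20+16\tau_k$, so $\tau_k\in\cO$. It follows that $\sigma^y_k,\sigma^z_k\in\cO$, and the second expression then gives $\sigma^x_{k+1}\in\cO$. By induction, $\cO$ contains all the chain operators and all the $\tau_k$. Since the $\tau_k$ commute with $\cH_p$ and $y$, the centre $\cZ$ is exactly the algebra generated by $\tau_1,\ldots,\tau_m$.

First attach a linear observer of the type used in \cite{PH16}, of any order. Its Hamiltonian is $\frac12x_o^TR_ox_o$ with $R_o>0$, and its coupling operator $f_1$ and its outputs are linear in $x_o$. The product of $\sigma^z_1\cdots\sigma^z_m$ with the observer parity commutes with $\cH_a$ and changes the sign of $x_o$. Start the plant in a computational basis state and the observer in the vacuum. This is an eigenvector of the symmetry, so every output has expectation zero at all times, although $\tau_k=\pm1$. Hence no such observer estimates any $\tau_k$ through this port, even in time average.

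In contrast, Theorem \ref{T2} gives commuting outputs $z_{o1},\ldots,z_{om}$ of the observer (\ref{coupling}), (\ref{Ho}) such that
\[
\tau_k(t)=\tau_k,\qquad\lim_{t\to\infty}\tr\big(\varrho\,(z_{ok}(t)-\tau_k)^2\big)=0
\]
for every $k$ and every initial state $\varrho$. This observer has order eight, and its Hamiltonian is the same for every $m$.

\begin{thebibliography}{99}

\bibitem{MJP16}
Z.~Miao, M.~R. James, and I.~R. Petersen, ``Coherent observers for linear quantum stochastic systems,'' \emph{Automatica}, vol.~71, 2016.

\bibitem{GA16}
J.~E. Gough and N.~H. Amini, ``How to build a quantum coherent observer,'' arXiv:1609.06454, 2016.

\bibitem{PET14}
I.~R. Petersen, ``A direct coupling coherent quantum observer,'' arXiv:1408.0399, 2014.

\bibitem{PET14B}
I.~R. Petersen, ``A direct coupling coherent quantum observer for a single qubit finite level quantum system,'' arXiv:1409.2594, 2014.

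\bibitem{PH16}
I.~R. Petersen and E.~H. Huntington, ``A reduced order direct coupling coherent quantum observer for a complex quantum plant,'' arXiv:1603.04949, 2016.

\bibitem{PET17}
I.~R. Petersen, ``A direct coupling coherent quantum observer for an oscillatory quantum plant,'' arXiv:1706.06248, 2017.

\bibitem{VP18}
I.~G. Vladimirov and I.~R. Petersen, ``Direct coupling coherent quantum observers with discounted mean square performance criteria and penalized back-action,'' arXiv preprint, 2018.

\bibitem{ZGPG18}
G.~Zhang, S.~Grivopoulos, I.~R. Petersen, and J.~E. Gough, ``The Kalman decomposition for linear quantum systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~63, 2018, arXiv:1606.05719.

\bibitem{GZP26}
J.~Gu, G.~Zhang, and I.~R. Petersen, ``On the structure of quantum finite-level systems: Decoherence-free subsystems, quantum nondemolition variables, and back-action-evading measurements,'' arXiv:2610.30616, 2026.

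\bibitem{BB11}
M.~Bauer and D.~Bernard, ``Convergence of repeated quantum nondemolition measurements and wave-function collapse,'' \emph{Physical Review A}, vol.~84, 044103, 2011.

\bibitem{BGP24}
T.~Benoist, L.~Greggio, and C.~Pellegrini, ``Exponentially fast selection of sectors for quantum trajectories beyond non demolition measurements,'' arXiv:2407.18864, 2024.

\bibitem{ZZM26}
H.~Zhu, G.-F. Zhang, and W.-L. Ma, ``Distinguishing conserved quantum sectors via measurement record features,'' arXiv:2611.24029, 2026.

\bibitem{GK15}
M.~Gu\c{t}\u{a} and J.~Kiukas, ``Equivalence classes and local asymptotic normality in system identification for quantum Markov chains,'' \emph{Communications in Mathematical Physics}, vol.~335, 2015.

\bibitem{HEP72}
K.~Hepp, ``Quantum theory of measurement and macroscopic observables,'' \emph{Helvetica Physica Acta}, vol.~45, 1972.

\bibitem{SBHL23}
E.~Schwarzhans, F.~C. Binder, M.~Huber, and M.~P.~E. Lock, ``Quantum measurements and equilibration: the emergence of objective reality via entropy maximisation,'' arXiv:2302.11253, 2023.

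\bibitem{RS61}
H.~Reeh and S.~Schlieder, ``Bemerkungen zur Unit\"ar\"aquivalenz von Lorentzinvarianten Feldern,'' \emph{Il Nuovo Cimento}, vol.~22, 1961.

\bibitem{BY12}
D.~Burgarth and K.~Yuasa, ``Quantum system identification,'' \emph{Physical Review Letters}, vol.~108, 080502, 2012.

\bibitem{QR19}
X.-L. Qi and D.~Ranard, ``Determining a local Hamiltonian from a single eigenstate,'' \emph{Quantum}, vol.~3, 159, 2019.

\bibitem{CCH25}
S.~Chen, J.~Cotler, and H.-Y. Huang, ``Quantum probe tomography,'' arXiv:2510.08499, 2025.

\bibitem{AV93}
Y.~Aharonov and L.~Vaidman, ``Measurement of the Schr\"odinger wave of a single particle,'' \emph{Physics Letters A}, vol.~178, 1993.

\bibitem{DIO14}
L.~Di\'osi, ``Determination of the stationary basis from protective measurement on a single system,'' arXiv:1401.8020, 2014.

\bibitem{BGS20}
K.~Bara\'nski, Y.~Gutman, and A.~\'Spiewak, ``A probabilistic Takens theorem,'' \emph{Nonlinearity}, vol.~33, pp. 4940--4966, 2020.

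\bibitem{HOL82}
A.~S. Holevo, \emph{Probabilistic and Statistical Aspects of Quantum Theory}. North-Holland, 1982.

\bibitem{AP06}
V.~Andrieu and L.~Praly, ``On the existence of a Kazantzis--Kravaris/Luenberger observer,'' \emph{SIAM Journal on Control and Optimization}, vol.~45, 2006.

\bibitem{KAT76}
T.~Kato, \emph{Perturbation Theory for Linear Operators}, 2nd~ed. Springer, 1976.

\bibitem{RS80}
M.~Reed and B.~Simon, \emph{Methods of Modern Mathematical Physics I: Functional Analysis}. Academic Press, 1980.

\bibitem{TAK79}
M.~Takesaki, \emph{Theory of Operator Algebras I}. Springer, 1979.

\bibitem{KEC95}
A.~S. Kechris, \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem{BOR66}
H.-J. Borchers, ``Energy and momentum as observables in quantum field theory,'' \emph{Communications in Mathematical Physics}, vol.~2, 1966.

\end{thebibliography}
\end{document}
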